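# On Optimal Cardinal Interpolation in Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A function bounded by $Q$ in a strip of width $2\beta$ is observed at the integers in a noise of variance $\sigma^2$. Levit showed that in white noise the bias of the optimal interpolant is absorbed by its variance: the maximal mean squared error equals $\sigma^2$ once $\sigma$ exceeds an exponentially small threshold. We determine how far this interference effect extends to wide-sense stationary noise, the risk being maximized over all noise laws with a given covariance.

For every noise spectrum and every $\beta\ge1$, the best threshold is found, up to absolute constants, in terms of the norm of a Hankel matrix. If the spectrum stays away from the Nyquist frequency, this threshold is exponentially smaller than that of Levit's interpolant. Not knowing the spectrum, $Q$ and $\sigma$ raises the critical variance, in the worst case, by the factor $(3\sqrt3/(2\pi)+o(1))\log\beta$ as $\beta\to\infty$. An explicit kernel attains this factor, and no estimator, linear or not, does better. For the least favorable spectrum, the minimax risk is found exactly, for all $\beta$, $Q$ and $\sigma$.

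**Keywords:** cardinal interpolation, Hardy classes, interference effect, stationary noise, Hankel matrix, adaptation, Jacobi elliptic functions.

**Mathematics Subject Classification:** primary 62G08; secondary 62C20, 41A05, 47B35, 33E05.

## 1. INTRODUCTION

An interpolant reproduces the observations, so its mean squared error at a node equals the noise variance $\sigma^2$. Between the nodes it is biased, but its variance may be smaller. It is natural to ask when the gain in variance pays for the bias at every point.

For the functions bounded by $Q$ in the strip $|\mathrm{Im}\,w|<\beta$, the noiseless problem belongs to Optimal Recovery. Osipenko [12] describes an optimal interpolant $I_\beta$, with maximal error $r_0\sim2Qe^{-\pi\beta}$. Levit [9], continuing [8], computed the variance of $I_\beta$ in white noise. He proved that its maximal risk is exactly $\sigma^2$ for all $\sigma^2$ above a level $\sigma_0^2=O(\beta r_0^2)$. He called such interpolants *R-optimal*, and the underlying effect *interference*.

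The general theory of linear functionals [1], [5] reduces such minimax problems to an extremal problem over the functional class, which still has to be solved in each case. It compares linear and nonlinear risks up to a constant factor, and this is too coarse to locate the threshold. Experience with dependent errors is of little help either. In smoothing, the spectrum matters near the origin [3], whereas interference turns out to depend on its upper end.

The present paper gives matching upper and lower bounds for arbitrary wide-sense stationary noise. As in [9], only two moments of the noise are specified. There are three main results.

The first, Theorem 3.1, is the exact minimax risk over all spectra. The corresponding critical variance is asymptotic to $\frac4{3\sqrt3}Qr_0$, so dependence can halve the exponent in Levit's threshold, but can do no more.

The second, Theorem 4.1, gives the best threshold for each spectrum and each $\beta\ge1$, up to absolute constants. If $\omega\in[0,\pi]$ is the highest frequency of a fixed noise, the critical variance is $Q^2e^{-(\pi+\omega)\beta+o(\beta)}$, while $I_\beta$ requires at least $\frac12Q^2e^{-2\omega\beta}$.

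The third, Theorem 5.1, concerns methods which, like $I_\beta$, depend on $\beta$ alone. As $\beta\to\infty$, they must lose a factor asymptotic to $\frac{3\sqrt3}{2\pi}\log\beta$ for some spectrum. Multiplying the kernel of $I_\beta$ by a rational function of degree two gives a method which loses no more for any spectrum.

Section 2 contains the model and the two basic tools. The facts needed about elliptic functions are collected in Section 6.

## 2. INTERPOLATION IN STATIONARY NOISE

### 2.1. The Model

Let $S_\beta=\{w:|\mathrm{Im}\,w|<\beta\}$ and $\|f\|=\sup_{S_\beta}|f|$. The Hardy class $F_\beta(Q)$ consists of the functions analytic in $S_\beta$ and real on $\mathbb R$, with $\|f\|\le Q$. One observes

$$y_j=f(j)+e_j,\qquad \mathbf Ee_j=0,\qquad \mathbf Ee_ie_j=\sigma^2\rho(i-j),\qquad i,j\in\mathbb Z,\tag{2.1}$$

where $\sigma>0$ and

$$\rho(w)=\int_{[0,\pi]}\cos\xi w\;\nu(d\xi).$$

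The probability measure $\nu$ is the *spectrum* of the noise. White noise corresponds to the uniform measure, and $\nu=\delta_\xi$ will be called a *pure tone*.

An *estimator* $T\mathbf y(x)$ is, for each real $x$, a measurable function of the data. Put

$$R_x(T)=\sup\mathbf E\big(T\mathbf y(x)-f(x)\big)^2,\qquad R(T)=\sup_{x\in\mathbb R}R_x(T),$$

the first supremum being over $f\in F_\beta(Q)$ and all noise laws satisfying (2.1).

A *linear interpolant* is $I\mathbf y(x)=\sum_jL_j(x)y_j$, with real $L_j$ such that $L_j(i)=\delta_{ij}$ and $\sum_j|L_j(x)|<\infty$. Write $If$ for its value on the samples of $f$. Then

$$R_x(I)=Q^2B_x^2+\sigma^2\int|M_x(\xi)|^2\nu(d\xi),\tag{2.2}$$

where

$$B_x=\sup_{f\in F_\beta(1)}|f(x)-If(x)|,\qquad M_x(\xi)=\sum_jL_j(x)e^{ij\xi}.$$

Following [9], $I$ is called *R-optimal* if $R(I)=\sigma^2$. By (2.2), this property persists when $\sigma$ increases.

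**Definition 2.1.** The *threshold* $\sigma(I,\nu)$ is the least $\sigma$ for which $I$ is R-optimal, or $\infty$ if there is none. The *optimal threshold* is $\sigma_*(\nu)=\inf_I\sigma(I,\nu)$.

Both thresholds are proportional to $Q$.

**Problem 1.** Find $\sigma_*(\nu)$, and decide whether nonlinear estimators can achieve $R(T)\le\sigma^2$ at much lower noise levels.

**Definition 2.2.** An estimator $T$, depending on $\beta$ only, is *$\Delta$-adaptive* if $R(T)\le\sigma^2$ for all $Q,\nu,\sigma$ such that $\sigma^2\ge\Delta\sigma_*^2(\nu)$.

**Problem 2.** Find the infimum $\Delta_\beta$ of those $\Delta>0$ for which a $\Delta$-adaptive estimator exists.

Throughout, we use the notation

$$\kappa=\frac4{3\sqrt3},\qquad u=u(\xi)=\beta(\pi-\xi).$$

### 2.2. A Lower Bound for Arbitrary Estimators

The next lemma uses one-dimensional subfamilies, as in [1], [5]. The use of discrete noise laws to reach nonlinear estimators is also known; cf. [4], [7].

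**Lemma 2.1.** *Let $f\in F_\beta(Q)$ satisfy $f(t)=c\rho(t)$ for all $t\in\mathbb Z-x$. Then for every estimator*

$$R_x(T)\ge\frac{\sigma^2f^2(0)}{\sigma^2+c^2}.$$

*In particular, $R_x(T)\le\sigma^2$ implies $\sigma^2\ge f^2(0)-c^2$. If the risk bound is required only for Gaussian noise, it implies $\pi^2\sigma^2\ge f^2(0)-c^2$.*

*Proof.* Since $\rho$ is a correlation function on $\mathbb R$, there is a centered Gaussian sequence $\mathbf z$ with covariance $\rho(i-j)-\rho(i-x)\rho(j-x)$. Let $\zeta$ be independent of $\mathbf z$, with mean $0$ and variance $1$. Then $e_j=\sigma\zeta\rho(j-x)+\sigma z_j$ satisfies (2.1). For the signal $\theta f(\cdot-x)$, $|\theta|\le1$, the data are a function of $\mathbf z$ and $X=\theta c+\sigma\zeta$.

Let $\theta=\pm1$ be equally likely, and put $s=(c^2+\sigma^2)^{1/2}$. Given $\theta$, let $X$ take the values $\pm s$ and have mean $\theta c$. Its variance is then $\sigma^2$, as required. We have $\mathbf E(\theta\mid X,\mathbf z)=cX/s^2$, so the Bayes risk for $\theta f(0)$ is $f^2(0)(1-c^2/s^2)$.

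For Gaussian $\zeta$, the van Trees inequality [2] with the prior density $\cos^2(\pi\theta/2)$ gives the lower bound $f^2(0)/(c^2/\sigma^2+\pi^2)$. □

### 2.3. The Interpolant $I_\beta$ and Its Windowed Versions

Choose the modulus $k$ so that $\mathbf K'=4\beta\mathbf K$, and let $\alpha=\pi/(2\beta)$,

$$W(w)=\sqrt k\,\mathrm{sn}(2\mathbf Kw,k),\qquad L(w)=\frac{\alpha W(w)}{W'(0)\sinh\alpha w},\qquad P(t)=\frac1{2\beta\cosh\alpha t}.$$

The interpolant of [9], [12] is $I_\beta\mathbf y(x)=\sum_jL(x-j)y_j$, and $r_0=Q\sqrt k$. For $f\in F_\beta(Q)$ and real $x$,

$$f(x)=\int\mathrm{Re}\,f(x+t+i\beta)\,P(t)\,dt,\tag{2.3}$$

$$f(x)-I_\beta f(x)=W(x)\int\mathrm{Re}\,\frac fW(x+t+i\beta)\,P(t)\,dt.\tag{2.4}$$

These formulas follow by applying the residue theorem in $S_\beta$ to $f(w)/\sinh\alpha(w-x)$ and to its quotient by $W(w)$. Since $|W|=1$ on $\partial S_\beta$, the interpolant $I_\beta$ has $B_x=|W(x)|$. Since $W$ vanishes on $\mathbb Z$, every linear interpolant has $B_{1/2}\ge W(1/2)=\sqrt k$.

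Multiplying a kernel by a window is a standard device for the sinc series [6]. Here a *window* is a function

$$H(w)=\int e^{i\eta w}\gamma(d\eta),$$

where $\gamma$ is a symmetric probability measure with $\int e^{\beta|\eta|}\gamma(d\eta)<\infty$. Let $I^H$ be the interpolant with the kernel $LH$. With $\widehat L(\xi)=\int L(t)e^{-i\xi t}dt$, put

$$\|H\|_P=\int|H(t+i\beta)|P(t)\,dt,\qquad G=\widehat L*\gamma,$$

$$d_H(\xi)=4G(\xi)\big[G(2\pi-\xi)+G(2\pi+\xi)\big].$$

As shown in Section 6,

$$|W(x)|\le\frac{2\mathbf K}\pi\sqrt k\,|\sin\pi x|,\qquad \widehat L(\xi)\ge\tau\,\chi\big(\beta(|\xi|-\pi)\big),\quad \chi(v)=\frac1{1+e^{2v}}.\tag{2.5}$$

Here $\tau$ and $2\mathbf K/\pi$ are positive continuous functions of $\beta$, tending to $1$ as $\beta\to\infty$.

**Lemma 2.2.** *For every window and every spectrum,*

$$\sigma^2(I^H,\nu)\le\Big(\frac{2\mathbf K}\pi\Big)^2\frac{r_0^2\,\|H\|_P^2}{\int d_H\,d\nu}.$$

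*Proof.* Applying (2.4) to $H(\cdot-x)f$ gives $B_x\le|W(x)|\,\|H\|_P$. Let $p_n=G(\xi+2\pi n)\ge0$. By Poisson summation, $\sum p_n=1$ and $|M_x(\xi)|=|\sum p_ne^{2\pi inx}|$. Hence

$$1-|M_x(\xi)|^2=2\sum_{m,n}p_mp_n\sin^2\pi(m-n)x\ge d_H(\xi)\sin^2\pi x.$$

It remains to use (2.2) and the first inequality in (2.5). □

## 3. EXACT RESULTS

### 3.1. Variance Function of $I_\beta$

Levit found the white noise variance by comparing the poles of elliptic functions. The same method works for each frequency separately. Let $\lambda=(1-k)/(1+k)$ and

$$\Theta(\xi)=4\lambda^2\,\mathrm{sd}^2\big(\mathbf K(\lambda)\xi/\pi,\lambda\big).$$

**Proposition 3.1.** *For the interpolant $I_\beta$,*

$$|M_x(\xi)|^2=\big(1-W^2(x)\big)^2-\Theta(\xi)W^2(x).\tag{3.1}$$

*Consequently,*

$$\sigma^2(I_\beta,\nu)=\frac{Q^2}{2-k+\int\Theta\,d\nu}\ge\frac{Q^2}{2\int\cosh2\beta\xi\;\nu(d\xi)}.\tag{3.2}$$

*Proof.* We have

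$$\frac{M_x(\xi)}{W(x)}=\frac\alpha{W'(0)}\sum_j\frac{(-1)^je^{ij\xi}}{\sinh\alpha(x-j)}.\tag{3.3}$$

Thus $M_x(\xi)M_x(-\xi)/W^2(x)$ is an even elliptic function of $x$, with periods $1$ and $2i\beta$. Modulo the periods its only pole is at $0$, with principal part $(W'(0)x)^{-2}$. By (6.1), the same is true of $W^2+W^{-2}$. The two functions therefore differ by a constant. This proves (3.1) with some coefficient $\Theta(\xi)$.

Taking $f=1$ in (2.4) and using (2.3) for $W$, we get $M_x(0)=1-W^2(x)$. At $x=1/2$, the sum in (3.3) is a constant multiple of $e^{i\xi/2}$ times the series (6.4). Therefore

$$|M_{1/2}(\xi)|^2=(1-k)^2\,\mathrm{cd}^2(\mathbf K(\lambda)\xi/\pi,\lambda).$$

Since $1-\mathrm{cd}^2=(1-\lambda^2)\,\mathrm{sd}^2$, this identifies $\Theta$.

By (2.2) and (3.1), at a non-integer $x$ the inequality $R_x(I_\beta)\le\sigma^2$ reads $Q^2\le\sigma^2(2-W^2(x)+\int\Theta\,d\nu)$. The worst case is $W^2(x)=k$. The inequality in (3.2) follows from (6.5). □

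### 3.2. The Least Favorable Spectrum

For $0\le v<1$, put

$$\varphi_v(c)=\frac{c+v}{1+cv},\qquad \mathcal R(v)=\max_{0\le c\le1}\frac{Q^2\sigma^2\varphi_v^2(c)}{\sigma^2+Q^2c^2}.$$

**Theorem 3.1.** *Let $\beta,Q,\sigma>0$.*

**(a)** *For every real $x$,*

$$\inf_T\sup_\nu R_x(T)=\mathcal R(|W(x)|).$$

*The infimum is attained by a multiple of $I_\beta\mathbf y(x)$, and $\nu=\delta_0$ is least favorable.*

**(b)** *If $\sigma^2\ge2Q^2\sqrt k/(1-\sqrt k)$, this risk equals $Q^2\sigma^2/(Q^2+\sigma^2)$ at every $x$.*

**(c)** *One has*

$$\max_\nu\sigma_*^2(\nu)=Q^2\max_{0\le c\le1}\big(\varphi_{\sqrt k}^2(c)-c^2\big),$$

*which is asymptotic to $\kappa Qr_0$ as $\beta\to\infty$.*

*Proof.* Let $Q=1$. Replacing $W$ by $-W$ if necessary, assume $v=W(x)\ge0$, and write $\varphi=\varphi_v$.

The function $(c+W)/(1+cW)$ belongs to $F_\beta(1)$ and equals $c$ on $\mathbb Z$. Lemma 2.1, applied to its translate with $\nu=\delta_0$, gives the lower bound in (a).

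For the upper bound, apply (2.4) to $(1+cW)^2f$, which has the same samples as $f$. By (2.3),

$$\big|(1+cv)^2f(x)-I_\beta f(x)\big|\le v\int|1+cW(x+t+i\beta)|^2P(t)\,dt=v(1+2cv+c^2).$$

Thus the bias of $T_c=(1+cv)^{-2}I_\beta\mathbf y(x)$ is at most

$$\frac{v(1+2cv+c^2)}{(1+cv)^2}=\varphi(c)-c\varphi'(c).$$

By (3.1), its standard deviation is at most $\sigma(1-v^2)/(1+cv)^2=\sigma\varphi'(c)$, for every $\nu$.

Let $c$ maximize $\varphi(c)/(\sigma^2+c^2)^{1/2}$ on $[0,1]$. The derivative at $0$ is positive, so $c>0$. If $c<1$, then $\varphi'(c)=c\varphi(c)/(\sigma^2+c^2)$, and

$$R_x(T_c)\le(\varphi-c\varphi')^2+\sigma^2\varphi'^2=\frac{\sigma^2\varphi^2(c)}{\sigma^2+c^2}=\mathcal R(v).$$

If $c=1$, then

$$(1+\sigma^2)\varphi'(1)\ge1.\tag{3.4}$$

Whenever (3.4) holds, let $\theta\le1$ be the reciprocal of its left side. The estimator $\theta T_1$ has bias at most $\theta(1-\varphi'(1))+1-\theta=\sigma^2/(1+\sigma^2)$ and standard deviation at most $\sigma/(1+\sigma^2)$. Its risk is at most $\sigma^2/(1+\sigma^2)\le\mathcal R(v)$. This proves (a). It also proves (b), since (3.4) means $\sigma^2\ge2v/(1-v)$.

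Use these estimators off the nodes, and $y_j$ at the nodes. Since $\mathcal R$ is nondecreasing, the resulting interpolant is R-optimal for all $\nu$ if $\mathcal R(\sqrt k)\le\sigma^2$. Otherwise no interpolant is R-optimal for $\delta_0$. This gives the formula in (c). Finally, $\varphi_v^2(c)-c^2=2c(1-c^2)v+O(v^2)$, and $\max_{[0,1]}2c(1-c^2)=\kappa$. □

In case (b) the interference is complete: the minimax risk does not oscillate at all.

## 4. THE OPTIMAL THRESHOLD FOR A GIVEN SPECTRUM

In this section $\beta\ge1$. Unless stated otherwise, $\lesssim$ and $\asymp$ involve absolute constants. Define

$$\mu_n=e^{-n}\,\nu\{\xi:n\le u(\xi)<n+1\},\qquad \Gamma=(\mu_{i+j})_{i,j\ge0}.$$

Since $\mu_n=0$ for $n>\pi\beta$, the Hankel matrix $\Gamma$ is finite. Let $\|\Gamma\|$ be its operator norm.

**Theorem 4.1.** *For all $\beta\ge1$, $Q>0$ and $\nu$,*

$$\sigma_*^2(\nu)\asymp\frac{r_0^2}{\|\Gamma\|}.$$

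*The upper bound is attained by a windowed interpolant. Conversely, if any estimator satisfies $R_{1/2}(T)\le\sigma^2$, even for Gaussian noise alone, then $\sigma^2\gtrsim r_0^2/\|\Gamma\|$.*

### 4.1. Proof of the Upper Bound

The matrix $\Gamma$ is symmetric, with nonnegative entries. Hence there are $a_i\ge0$, finitely many of them nonzero, with $\sum a_i^2=1$ and $\sum\mu_{i+j}a_ia_j=\|\Gamma\|$. Put

$$b(z)=\Big(\sum a_iz^i\Big)^2=\sum b_nz^n.$$

Then $0\le b_n\le1$, $\sum b_n\mu_n=\|\Gamma\|$, and $|b|$ has mean $1$ on the unit circle. Take

$$\gamma=Z^{-1}\Big[\delta_0+\sum_nb_ne^{-n}(\delta_{n/\beta}+\delta_{-n/\beta})\Big],$$

where the normalizing constant satisfies $1\le Z<5$. On the boundary,

$$ZH(\beta(s+i))=1+b(e^{-is})+b(e^{-2+is}).$$

The $2\pi$-periodization of $\beta P(\beta s)=1/(2\cosh(\pi s/2))$ is bounded, so $\|H\|_P\lesssim1$.

Let $\xi\in[0,\pi]$ and $n\le u(\xi)<n+1$. Keeping only the atoms at $0$ and $n/\beta$, respectively, we get from (2.5)

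$$G(\xi)\ge\tau\chi(0)/5,\qquad G(2\pi-\xi)\ge\tau\chi(1)\,b_ne^{-n}/5.$$

Thus $\int d_H\,d\nu\gtrsim\sum b_n\mu_n=\|\Gamma\|$, and Lemma 2.2 applies. □

### 4.2. Proof of the Lower Bound

We reduce the norm of $\rho$ in the strip without changing its values on $\mathbb Z+1/2$. The tool is the continuous version of Nehari's theorem; see [10] and [13], Ch. 1. It reads as follows.

*Let $m$ be a finite measure on $(0,\infty)$ such that $|\int p_1*p_2\,dm|\le C\|p_1\|_2\|p_2\|_2$ for all $p_1,p_2\in L_2(0,\infty)$. Then there is a bounded analytic function in the lower half-plane whose sum with $\int e^{ius}m(du)$ has modulus at most $C$ for almost all real $s$.*

**1°. Application of Nehari's theorem.** Let $\mu$ be the image of $e^{-u(\xi)}\nu(d\xi)$ under $\xi\mapsto u(\xi)$, and let $\phi(s)=\int e^{ius}\mu(du)$. Note that $\mu[n,n+1)\le\mu_n$.

Let $p_1,p_2$ have unit norms, let $a_i,a_i'$ be their norms on $(i,i+1)$, and put $b_n=\sum_{i+j=n}a_ia_j'$. For $n\le u<n+1$, the Cauchy–Schwarz inequality gives $|p_1*p_2(u+1)|\le b_n+b_{n+1}$. Now $\sum\mu_nb_n\le\|\Gamma\|$. Treating the terms with $i\ge1$ and with $j\ge1$ separately, we also get $\sum\mu_nb_{n+1}\le2\|\Gamma\|$.

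Apply the theorem to $\mu$ shifted by $1$, and multiply the result by $e^{-is}$. We obtain a function $D$, bounded and analytic in the lower half-plane, with frequencies in $(-\infty,-1]$, such that

$$\psi=\phi+D\quad\text{satisfies}\quad\|\psi\|_{L_\infty(\mathbb R)}\le3\|\Gamma\|.$$

Since $\phi(-s)=\overline{\phi(s)}$, we may symmetrize and assume $D(-\bar z)=\overline{D(z)}$.

Fix a smooth function $\vartheta(u)$ equal to $1$ for $u\le-2/3$ and to $0$ for $u\ge-1/3$. For $y=1,2$, the Fourier multiplier $e^{yu}\vartheta(u)$ is a fixed Schwartz function. It annihilates $\phi$ and takes $D$ to $D(\cdot-iy)$. Therefore

$$|D(s-i)|+|D(s-2i)|\lesssim\|\Gamma\|,\qquad s\in\mathbb R.\tag{4.1}$$

**2°. The test function.** Put

$$h(w)=D(w/\beta-i)+D(-w/\beta-i),\qquad g(w)=\rho(w)+\big(h(w)-h(0)+\|\Gamma\|\big)\cos\pi w.$$

The function $g$ is bounded and analytic in $S_\beta$, and real on $\mathbb R$. It equals $\rho$ on $\mathbb Z+1/2$, and $g(0)=1+\|\Gamma\|$. For $w=\beta(s+i)$ we have $\int e^{-i\xi w}d\nu=e^{-i\pi w}\phi(s)$, so

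$$2g(w)=e^{-i\pi w}\psi(s)+\int e^{i\xi w}d\nu+e^{i\pi w}D(s)+2\big(D(-s-2i)-h(0)+\|\Gamma\|\big)\cos\pi w.$$

By (4.1) and $|D(s)|\le1+3\|\Gamma\|$, this gives $\|g\|\lesssim1+e^{\pi\beta}\|\Gamma\|$. Moreover,

$$1=\sum_{n\le\pi\beta}e^n\mu_n\le2e^{\pi\beta}\|\Gamma\|.$$

Hence $\|g\|\lesssim e^{\pi\beta}\|\Gamma\|$.

**3°. Conclusion.** Take $f=cg$ with $c=Q/\|g\|$. By (6.2),

$$f^2(0)-c^2\ge2c^2\|\Gamma\|\gtrsim\frac{Q^2e^{-2\pi\beta}}{\|\Gamma\|}\asymp\frac{r_0^2}{\|\Gamma\|}.$$

Lemma 2.1 with $x=1/2$ completes the proof. □

### 4.3. Examples

**Corollary 4.1.** *Let $\nu$ be fixed, let $\omega=\max\operatorname{supp}\nu$, and let $\beta\to\infty$.*

**(a)** *One has $\sigma_*^2(\nu)=Q^2e^{-(\pi+\omega)\beta+o(\beta)}$, while $\sigma^2(I_\beta,\nu)\ge\frac12Q^2e^{-2\omega\beta}$.*

**(b)** *If near $\pi$ the spectrum has a density of order $(\pi-\xi)^a$, $a>-1$, then $\sigma_*^2(\nu)\asymp\beta^{1+a}r_0^2$, with constants depending on $\nu$.*

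*Proof.* We have

$$\max_n\mu_n\le\|\Gamma\|\le\sum_n\mu_n\le(1+\pi\beta)\max_n\mu_n,\tag{4.2}$$

and $\sum\mu_n\asymp\int e^{-u}d\nu=e^{-(\pi-\omega)\beta+o(\beta)}$. Together with (3.2), this proves (a). In case (b), both $\mu_0$ and $\sum\mu_n$ are of order $\beta^{-1-a}$. □

Thus $I_\beta$ can be improved exponentially whenever $\omega<\pi$. In white noise, its threshold has the optimal order among all estimators.

**Remark 4.1.** Neither simple bound in (4.2) can replace $\|\Gamma\|$ in Theorem 4.1. If $\mu_n=\mu_0$ for $n\le\pi\beta$, then $\|\Gamma\|\asymp\beta\max\mu_n$. If $\mu_n=\mu_0/(n+1)$ for these $n$, Hilbert's inequality gives $\|\Gamma\|\le\pi\mu_0$, whereas $\sum\mu_n\sim\mu_0\log\beta$.

## 5. ADAPTATION TO AN UNKNOWN SPECTRUM

**Theorem 5.1.** *Among all estimators depending on $\beta$ only, linear or not,*

$$\Delta_\beta=\Big(\frac{3\sqrt3}{2\pi}+o(1)\Big)\log\beta,\qquad\beta\to\infty.$$

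*This asymptotic value is attained by the linear interpolant with the kernel*

$$L(w)\Big(1-\frac2{\log\beta}\cdot\frac{w^2}{w^2+(\beta+1/\log\beta)^2}\Big).\tag{5.1}$$

The constant equals $2/(\pi\kappa)$. All asymptotic relations below are uniform in the frequencies, spectra and interpolants concerned. For $\eta\ge0$, let $C_\eta(w)=\cos\eta w/\cosh\beta\eta$. Then

$$\|C_\eta\|\le1,\qquad|C_\eta(t+i\beta)-e^{-i\eta t}|\le2e^{-2\beta\eta}.\tag{5.2}$$

The function $C_\pi$ vanishes on $\mathbb Z+1/2$, and $C_\pi(0)\sim\sqrt k$ by (6.2).

### 5.1. Pure Tones

Put $\ell=\log\beta$, $U=\frac12\log\ell$ and $A(\xi)=\cosh\beta\xi/\cosh\pi\beta$.

**Lemma 5.1.** **(a)** *For every linear interpolant,*

$$1-|M_{1/2}(\xi)|^2\le\frac{B_{1/2}^2A(\xi)}k\times\begin{cases}2+o(1),&0\le u(\xi)<U,\\ \kappa^{-1}+o(1),&u(\xi)\ge U.\end{cases}$$

**(b)** *If $u=u(\xi)\ge U$, then $\sigma_*^2(\delta_\xi)\le(\kappa+o(1))r_0^2e^u$.*

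*Proof.* **(a)** We may assume that the left side is positive. Take $Q=1$, $\nu=\delta_\xi$ and $\sigma^2=B_{1/2}^2/(1-|M_{1/2}(\xi)|^2)$. Then $R_{1/2}=\sigma^2$, so Lemma 2.1 bounds $\sigma^2$ from below. The choice $f=(C_\xi+C_\pi)/2$ gives

$$\sigma^2\ge\tfrac12C_\xi(0)C_\pi(0)\sim\frac k{2A(\xi)}.$$

For $u\ge U$, let $a=1/\sqrt3$, $p=e^{\beta\xi}/(2\cosh\beta\xi)$, and

$$f=aC_\xi+\frac{(1-a^2)C_\pi}{1+a\big(pC_{\pi-\xi}+(1-p)C_{\pi+\xi}\big)}.$$

Put $z=pe^{-i(\pi-\xi)t}+(1-p)e^{-i(\pi+\xi)t}$. Then $|z|\le1$ and $C_\xi(t+i\beta)=e^{-i\pi t}\bar z$. By (5.2),

$$e^{i\pi t}f(t+i\beta)=a\bar z+\frac{1-a^2}{1+az}+o(1).$$

The main term is harmonic in $z$. On $|z|=1$ it equals $(a+z)/(z(1+az))$, which has modulus $1$. Hence $\|f\|\le1+o(1)$. Lemma 2.1, applied to $f/\|f\|$, gives

$$\sigma^2\ge(1-o(1))\,2a(1-a^2)C_\xi(0)C_\pi(0)\sim\frac{\kappa k}{A(\xi)}.$$

**(b)** With the same $a$, take the window $H=(1+aC_{\pi-\xi})^2/(1+a/\cosh u)^2$. By (2.3), $\|H\|_P\le1+a^2+o(1)$. The measure $\gamma$ has mass $1-o(1)$ at $0$ and mass $(2a+o(1))e^{-u}$ at $\pi-\xi$. By (2.5),

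$$G(\xi)\ge1-o(1),\qquad G(2\pi-\xi)\ge(a-o(1))e^{-u}.$$

Since $(1+a^2)^2/(4a)=\kappa$, Lemma 2.2 gives the result. □

### 5.2. Proof of the Upper Bound

Let $\varepsilon=2/\ell$ and $b=\beta+1/\ell$. For large $\beta$, the second factor in (5.1) is the window

$$H(w)=1-\varepsilon+\frac{\varepsilon b}2\Big(\frac1{b+iw}+\frac1{b-iw}\Big),\qquad\gamma=(1-\varepsilon)\delta_0+\frac{\varepsilon b}2e^{-b|\eta|}d\eta.$$

We have $|H(t+i\beta)|\le1+\frac12\varepsilon b\,(t^2+\ell^{-2})^{-1/2}$. Using $P\le1/(2\beta)$ for $|t|\le\beta$, we obtain

$$\|H\|_P\le1+\frac{\varepsilon b}{2\beta}\operatorname{arsinh}(\beta\ell)+O(\varepsilon)=2+o(1).\tag{5.3}$$

If $u(\xi)<U$, the atom of $\gamma$ at $0$ gives

$$d_H(\xi)\ge(4-o(1))\chi(u)\chi(-u)\ge(1-o(1))e^{-2u}\ge\frac{A(\xi)}{3\sqrt\ell},\tag{5.4}$$

because $A(\xi)\le2e^{-u}$.

Next, let $U\le v\le2\pi\beta$. In the integral defining $G(\pi+v/\beta)$, keep only $\eta=(v+y)/\beta$ with $|y|\le U$. There $b|\eta|=v+y+o(1)$, so by (2.5)

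$$G(\pi+v/\beta)\ge(1-o(1))\frac\varepsilon2e^{-v}\int_{-U}^U\frac{dy}{2\cosh y}\sim\frac\pi{2\ell}e^{-v}.$$

If $u(\xi)\ge U$, this applies to $v=\beta(\pi\pm\xi)$, and also $G(\xi)\ge1-o(1)$. Hence

$$d_H(\xi)\ge(2\pi-o(1))A(\xi)/\ell.\tag{5.5}$$

Let $I$ be any linear interpolant which is R-optimal for some $\sigma$ and $\nu$. By (2.2), Lemma 5.1(a), (5.4) and (5.5),

$$Q^2B_{1/2}^2\le\sigma^2\int\big(1-|M_{1/2}|^2\big)d\nu\le(1+o(1))\,\sigma^2\,\frac{B_{1/2}^2}k\,\frac\ell{2\pi\kappa}\int d_H\,d\nu.$$

Cancel $B_{1/2}^2$ and take the infimum over $I$ and $\sigma$. Lemma 2.2 and (5.3) then give

$$\sigma^2(I^H,\nu)\le\frac{(4+o(1))r_0^2}{\int d_H\,d\nu}\le(1+o(1))\frac{2\ell}{\pi\kappa}\,\sigma_*^2(\nu).\qquad\square$$

### 5.3. Proof of the Lower Bound

An adaptive estimator has to damp every frequency a little, since any of them may carry the noise. We construct a signal along which these dampings add up. The construction imitates Fejér's bounded polynomials with large partial sums [14].

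Let $N=\lfloor\beta\rfloor$, $V=\lceil\ell^2\rceil$ and $\xi_n=\pi-n/\beta$. Unless indicated otherwise, $n$ runs over $V\le n<N$.

**Lemma 5.2.** *For large $\beta$, there are numbers $c_n\ge1/(4\beta^2)$ with $\sum c_n\sim\ell/\pi$, and functions $g_1,g_2\in F_\beta(1)$, such that:*

**(a)** *$g_1$ coincides with $g_0=\sum c_nC_{\xi_n}$ on $\mathbb Z+1/2$ and at $0$;*

**(b)** *$g_2$ vanishes on $\mathbb Z+1/2$, and $g_2(0)\sim\sqrt k$;*

**(c)** *$|g_1|+|g_2|\le1-1/\beta$ in $S_\beta$.*

*Proof.* Start with

$$c_n=\frac{(1-n/N)-(1-n/V^2)_+}{\pi n},\qquad g_1=\sum c_n\Big[C_{\xi_n}-C_\pi\cdot\big(C_{n/\beta}-C_{n/\beta}(0)\big)\Big].$$

Then $c_n\ge1/(\pi N^2)$, $\pi\sum c_n=\log(N/V^2)+O(1)$, and (a) holds. Let

$$\Phi_J(s)=\frac2\pi\sum_{n=1}^J\Big(1-\frac nJ\Big)\frac{\sin ns}n$$

be the Fejér means of the periodic function equal to $1-s/\pi$ on $(0,2\pi)$. The terms with $n<V$ contribute $O(1/V)$ to $\Phi_N-\Phi_{V^2}$. Hence (5.2) gives, uniformly in $s$,

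$$|g_1(\beta(s+i))|=|\Phi_N(s)-\Phi_{V^2}(s)|+o(1).$$

On $[0,\pi]$ we have $\Phi_J\le1$, by positivity of the Fejér kernel. We also have $\Phi_J\ge0$ there, since all partial sums of $\sum_{n\ge1} n^{-1}\sin ns$ are nonnegative (the Fejér–Jackson inequality [14]). Thus $|\Phi_N-\Phi_{V^2}|\le1$ on $\mathbb R$. By Fejér's theorem, if $\delta=\delta(\beta)\to0$ slowly enough, this difference tends to $0$ uniformly outside the $\delta$-neighborhood $E$ of $2\pi\mathbb Z$.

Let $h$ be the outer function in $S_\beta$, positive on $\mathbb R$, whose modulus at $\beta(s\pm i)$ equals $\delta$ for $s\in E$ and $1$ otherwise. The Poisson formula for $\log|h|$ gives $h(0)=\delta^{O(\delta)}\to1$. So $g_2=C_\pi h$ satisfies (b). Moreover, $|g_1|+|g_2|\le1+o(1)$ on the boundary, and by subharmonicity in $S_\beta$. Multiplying $c_n,g_1,g_2$ by a suitable factor $1-o(1)$ gives (c). □

Now let $T$ be $\Delta$-adaptive. Since $2/(\pi\kappa)<1$, we may assume $\Delta\le\ell$. Replacing $T\mathbf y$ by $(T\mathbf y-T(-\mathbf y))/2$ does not increase $R(T)$, so we may assume that $T$ is odd. Write $T[g]$ for $T\mathbf y(1/2)$ computed from the data $y_j=g(j-1/2)$. Signals are shifted accordingly, so that the target is $f(0)$.

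**1°. A path of signals.** Fix $r>1$ and an integer $m\ge1$. Let $Q_{-1}=0$ and $Q_l=r^l$, $0\le l\le m$. By Lemma 5.1(b), there are levels

$$s_{nl}^2=(\kappa+o(1))\,\Delta\,kQ_l^2e^n$$

such that $R(T)\le\sigma^2$ whenever $Q=Q_l$, $\nu=\delta_{\xi_n}$ and $\sigma\ge s_{nl}$. Note that $s_{nl}\cosh\beta\xi_n=O(\sqrt\ell\,e^{-n/2})$. For $n\ge V$, this is smaller than any power of $1/\beta$. Since $c_n\ge1/(4\beta^2)$, we can choose integers $J_{nl}$ and levels $\sigma_{nl}\ge s_{nl}$, with $\sigma_{nl}\sim s_{nl}$, such that

$$2J_{nl}\sigma_{nl}\cosh\beta\xi_n=c_n(Q_l-Q_{l-1}),\qquad\sum_{n,l}\sigma_{nl}\cosh\beta\xi_n=o(1/\beta).\tag{5.6}$$

At stage $l$, pass from $Q_{l-1}g_0$ to $Q_lg_0$ by adding the function $2\sigma_{nl}\cos\xi_nw$ exactly $J_{nl}$ times, for each $n$. Make the $i$th of these steps at time $i/J_{nl}$, ordering simultaneous steps arbitrarily. Then the midpoint $g$ of any step satisfies

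$$\|g-\theta g_0\|\le2\sum_n\sigma_{nl}\cosh\beta\xi_n\quad\text{for some }\theta\in[0,Q_l].\tag{5.7}$$

With independent symmetric signs $\epsilon_{nl}$, define

$$Y(w)=\sum_{n,l}\epsilon_{nl}\sigma_{nl}\sin\xi_nw,\qquad\Psi(g)=g(0)-\mathbf E\,T[g+Y].$$

Since $T$ is odd, $\Psi(0)=0$.

**2°. One step.** Consider a step with indices $n,l$. Write $\sigma=\sigma_{nl}$, and let $g_\pm=g\pm\sigma\cos\xi_nw$ be its endpoints. Let $Y'$ be $Y$ without its $(n,l)$ term. Conditionally on $Y'$, take the signal

$$f=(g-\theta g_0)+\theta g_1+Q_lg_2+Y'.$$

By Lemma 5.2(c), (5.6) and (5.7), $f\in F_\beta(Q_l)$ for large $\beta$. It coincides with $g+Y'$ on $\mathbb Z+1/2$, and $f(0)=g(0)+Q_lg_2(0)$.

With one more independent sign $\epsilon$, take the noise

$$\sigma(\epsilon\cos\xi_nt+\epsilon_{nl}\sin\xi_nt),\qquad t\in\mathbb Z+1/2.$$

It satisfies (2.1) with $\nu=\delta_{\xi_n}$, and the data are the samples of $g_\pm+Y$. Therefore

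$$\tfrac12\sum_\pm\mathbf E\big(f(0)-T[g_\pm+Y]\big)^2\le\sigma^2.$$

Put $z_\pm=\Psi(g_\pm)+Q_lg_2(0)$. By Jensen's inequality, $(z_+-\sigma)^2+(z_-+\sigma)^2\le2\sigma^2$. Hence

$$\sigma(z_+-z_-)\ge\tfrac12(z_+^2+z_-^2)\ge z_+z_-.$$

In particular, $\Psi$ is nondecreasing along the whole path. So $z_\pm>0$, and

$$\frac1{z_-}-\frac1{z_+}\ge\frac1{\sigma_{nl}}.\tag{5.8}$$

**3°. Summation.** Let

$$t_l=\frac{\Psi(Q_lg_0)}{Q_lg_2(0)}\ge0,\qquad\Lambda=\frac\ell{2\pi\kappa\Delta}.$$

Sum (5.8) over the steps of a stage $l\ge1$, and multiply by $Q_lg_2(0)$. By (5.6) and $ke^n\cosh\beta\xi_n\sim\sqrt k\sim g_2(0)$,

$$\frac1{1+t_{l-1}/r}-\frac1{1+t_l}\ge Q_lg_2(0)\sum_n\frac{c_n(Q_l-Q_{l-1})}{2\sigma_{nl}^2\cosh\beta\xi_n}=(1+o(1))\Big(1-\frac1r\Big)\Lambda.$$

On the other hand, for all $t\ge0$,

$$\frac1{1+t/r}-\frac1{1+t}=\frac{(1-1/r)\,t}{(1+t/r)(1+t)}\le\Big(1-\frac1r\Big)\frac r4.$$

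Subtracting and summing over $1\le l\le m$, we obtain

$$1\ge\frac1{1+t_0}-\frac1{1+t_m}\ge m\Big(1-\frac1r\Big)\Big((1+o(1))\Lambda-\frac r4\Big).$$

Let $\beta\to\infty$, then $m\to\infty$, and then $r\downarrow1$. This gives $\limsup\Lambda\le1/4$, that is,

$$\Delta\ge\Big(\frac2{\pi\kappa}-o(1)\Big)\log\beta.$$

Theorem 5.1 is proved. □

**Remark 5.1.** For linear interpolants the risk depends only on the covariance, so all the results hold for Gaussian noise as well. For nonlinear estimators, the lower bounds in Theorems 3.1 and 5.1 use discrete noise laws, and they are not claimed under a Gaussian assumption. The constant in Theorem 5.1 also uses the requirement that $T$ does not depend on $Q$.

## 6. APPENDIX

The standard formulas below can be found in [11], Chs. 19 and 22; see also [9], Section 5. Write $\mathbf K=\mathbf K(k)$ and $\mathbf K'=\mathbf K(\sqrt{1-k^2})$ for the complete elliptic integrals of the first kind. The condition $\mathbf K'=4\beta\mathbf K$ means that the nome is $q=e^{-4\pi\beta}$.

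The function $W$ is odd, real on $\mathbb R$, and analytic in the closed strip, where its only zeros are simple ones at the integers. It satisfies

$$W(w+1)=-W(w),\qquad W(w+2i\beta)=\frac1{W(w)},\qquad\max_{\mathbb R}|W|=W(1/2)=\sqrt k.\tag{6.1}$$

In particular, $|W|=1$ on $\partial S_\beta$. As $\beta\to\infty$,

$$\sqrt k\sim2e^{-\pi\beta},\qquad\mathbf K\to\pi/2.\tag{6.2}$$

The Fourier series

$$\mathrm{sn}(2\mathbf Kx,k)=\frac{2\pi}{k\mathbf K}\sum_{n\ge0}\frac{q^{n+1/2}}{1-q^{2n+1}}\sin(2n+1)\pi x\tag{6.3}$$

has positive coefficients, and its derivative at $0$ is $2\mathbf K$. Since $|\sin(2n+1)\pi x|\le(2n+1)|\sin\pi x|$, the first inequality in (2.5) follows. Further, for $a>0$,

$$\int\frac{\sin at}{\sinh\alpha t}e^{-i\xi t}dt=\frac{2\beta\,(1-e^{-4\beta a})}{(1+e^{2\beta(|\xi|-a)})(1+e^{-2\beta(|\xi|+a)})}>0.$$

Keeping only the first term of (6.3) in $\widehat L$ gives the second inequality in (2.5), with

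$$\tau=\frac{\pi^2\sqrt q}{k\mathbf K^2(1+\sqrt q)}.$$

By (6.2), $\tau\to1$.

Let $\lambda=(1-k)/(1+k)$ and $\lambda'=\sqrt{1-\lambda^2}$. Landen's transformation gives $\mathbf K(\lambda)=2\beta\mathbf K(\lambda')$, so the nome of $\lambda$ is $e^{-\alpha}$. With $\mathrm{cd}=\mathrm{cn}/\mathrm{dn}$ and $\mathrm{sd}=\mathrm{sn}/\mathrm{dn}$,

$$\mathrm{cd}\big(\mathbf K(\lambda)\xi/\pi,\lambda\big)=\frac\pi{\lambda\mathbf K(\lambda)}\sum_{n\ge0}\frac{(-1)^n\cos(n+\frac12)\xi}{\sinh(n+\frac12)\alpha}.\tag{6.4}$$

Finally, the equation $(\mathrm{sd}')^2=(1-\lambda'^2\mathrm{sd}^2)(1+\lambda^2\mathrm{sd}^2)$ implies $0\le\lambda\,\mathrm{sd}(z,\lambda)\le\sinh\lambda z$ on $[0,\mathbf K(\lambda)]$. Since $\mathbf K(\lambda')\le\pi/(2\lambda)$, we have $\lambda\mathbf K(\lambda)\le\pi\beta$. Hence

$$\Theta(\xi)\le4\sinh^2\beta\xi,\qquad0\le\xi\le\pi.\tag{6.5}$$
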